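# The Price of Local Learning in Hierarchical Partitioning Forecasters

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hierarchical Partitioning Forecaster (HPF) learns locally: each segment of a hierarchical partition blends a forecast of its own with the forecast of a sub-segment, and it receives no feedback from above. We ask what this restriction costs, and we determine the cost for bounded convex losses. Without the restriction, the regret against a partition with $k$ segments over $T$ rounds is of order $\sqrt{kT}$, for all $k$ at once. We show that local learning loses a factor of order $\sqrt{\log k}$. More generally, if each segment may pass $c$ forecasts to its parent, then the factor is of order $\sqrt{\log^{(c)}k}$, where $\log^{(c)}$ is the $c$-fold iterated logarithm. The constants in both bounds do not depend on $c$. Hence $\log^*K-O(1)$ forecasts per segment are necessary and sufficient for the optimal rate against all partitions with at most $K$ segments. Two further results locate the source of this cost. A single integer sent *down* the hierarchy removes it. If instead all segments must use the same learner, then no fixed number of forecasts achieves regret $o(k)\cdot\sqrt T$.

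## 1 Introduction

**Background.** Mattern [10] introduced HPFs as a model that can be trained without backpropagation and still has regret guarantees for individual sequences. Every segment optimizes its own loss, and the regret of the whole model is bounded by a sum of local regrets. For exp-concave losses this is the right way to count. Local regrets are at most logarithmic, and a regret linear in the number $k$ of competing segments is unavoidable, as in Context Tree Weighting [13].

For losses without curvature, such as the absolute loss, the picture changes. A local regret is now of order $\sqrt T$, so the sum may reach $k\sqrt T$, whereas the minimax regret is of order $\sqrt{kT}$. Is this gap caused by the analysis, by the choice of learners, or by locality itself?

Known methods close the gap with additional resources. The algorithm of Helmbold and Schapire [4] runs exponential weights over all prunings of a tree by a bottom-up recursion. It attains $O(\sqrt{kT})$ if its learning rate is tuned to $k$. One copy for each power of two covers all $k\le K$, but then every segment passes on about $\log K$ forecasts. Kuzborskij and Cesa-Bianchi [8] and Liautaud, Gaillard and Wintenberger [9] avoid tuning by means of sleeping experts [3]. There every segment is updated using the final forecast, so learning is not local.

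Our starting point is a known trade-off for two experts. Reducing the regret to one of them to $\varepsilon\sqrt T$ raises the regret to the other to order $\sqrt{T\log(1/\varepsilon)}$; see [2, 5, 7, 12]. Recursive compositions of two-expert rules are used for upper bounds in [5, 11]. Lower bounds for networks of local learners appear in [6], for batch regression with features split among the learners. We know of no earlier result that separates local from unrestricted online learning on a tree.

**Outline and Contribution.** Section 2 defines local learners of *width* $c$, which pass $c$ forecasts from each segment to its parent. The blending rule of [10] has width one.

First, in Section 3, we give a local learner of width $c$ with regret $O\big(\sqrt{kT\log^{(c)}k}\big)$ on every hierarchical partition (Theorem 1). It knows neither $k$ nor $T$ and performs $O(c)$ operations per visited segment and round. A variant with one downward message attains $O(\sqrt{kT})$ at width one (Corollary 1).

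Second, in Section 4, we prove a matching lower bound for every local learner of width $c$ (Theorem 2). It holds even if each segment knows $T$, its own position and all that has happened below it. The same argument shows that regret linear in $k$ is unavoidable if all segments use the same learner (Corollary 3).

Section 5 discusses the scope of these results. The appendix proves the two standard regret bounds that we use.

## 2 Basic Notation and Definitions

**General Notation.** Let $\log$ be the natural logarithm and $\operatorname{Log}x:=\max\{1,\log x\}$. We write $\operatorname{Log}^{(c)}$ for its $c$-fold iterate, with $\operatorname{Log}^{(0)}x=x$. This is the precise meaning of $\log^{(c)}$ above. Let $\log^*x$ be the least $c$ with $\operatorname{Log}^{(c)}x=1$. For $x,y\ge1$ we have
$$\operatorname{Log}^{(c)}(x+y)\le \operatorname{Log}^{(c)}x+\operatorname{Log}^{(c)}y\qquad\text{and}\qquad \operatorname{Log}x\le\min\{x,2x^{1/4}\}.\tag{1}$$
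Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Segments and Partitions.** A *hierarchical partition* $\mathcal H$ of a feature space $\mathcal X$ is a finite tree of sets, called *segments*. Its root is $\mathcal X$. A segment is either *indivisible* or partitioned by its two or more children. The depth of $S$ is $d(S)$, where $d(\mathcal X)=1$.

A partition $\mathcal P$ of $\mathcal X$ is *induced* if $\mathcal P\subseteq\mathcal H$. Let $\mathcal T(\mathcal P)$ consist of the segments of $\mathcal P$ and their ancestors. If $|\mathcal P|=k$, then $\mathcal T(\mathcal P)$ has fewer than $2k$ segments, all of depth at most $k$.

**Forecasting and Structure Regret.** Forecasts lie in a convex set $\mathcal Y$. In round $t$ a feature vector $x_t$ arrives, and every segment $S\ni x_t$ has a *base forecast* $g_t^S\in\mathcal Y$. The learner outputs $y_t$ and then observes a convex loss $\ell_t:\mathcal Y\to[0,1]$. Features, base forecasts and losses are arbitrary. The *structure regret* against an induced partition is
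$$R_T(\mathcal P):=\sum_{t\le T}\ell_t(y_t)-\sum_{S\in\mathcal P}\ \sum_{t\le T:\,x_t\in S}\ell_t(g^S_t).$$

If the base forecasts come from fixed forecasters, this is the regret against a Constant Partitioning Forecaster (CPF) of [10]. If they come from learners with regret $A\sqrt n$ on $n$ rounds, then the regret against the corresponding CPFs is at most $R_T(\mathcal P)+A\sqrt{|\mathcal P|T}$.

**Local Learning.** The *history of $S$* lists the earlier rounds whose features lie in $S$. For each of them it records the round number, the features, the loss function and the base forecasts of $S$ and its sub-segments.

**Definition 1.** In a *local learner of width $c$*, every segment $S\ni x_t$ forms forecasts $y_t^{S,1},\dots,y_t^{S,c}$. If $S$ is indivisible, they all equal $g_t^S$. Otherwise each is a convex combination of
$$g_t^S,\ y_t^{S',1},\dots,y_t^{S',c},$$
where $S'$ is the child containing $x_t$. The coefficients are deterministic functions of $S$, $t$, $x_t$ and the history of $S$. The output is $y_t=y_t^{\mathcal X,1}$.

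**Definition 2.** The *price of locality* $\rho(c,K)$ is the infimum of all $\rho$ with the following property. For every $\mathcal H$ and $T$, some local learner of width $c$ satisfies $R_T(\mathcal P)\le\rho\sqrt{|\mathcal P|T}$ on all data, for all induced $\mathcal P$ with $|\mathcal P|\le K$.

## 3 Local Learning with Few Forecasts

### 3.1 The Learner

**Overview.** On a long path of segments that see nearly the same rounds, each segment must be reluctant to use its base forecast, or else the local regrets pile up. On a short path such reluctance is wasteful. A segment cannot see the path above it, so it prepares $c$ forecasts with increasing degrees of reluctance. A choice among them is made further up, where the number of visits has grown by a constant factor.

**Building Blocks.** We use two known rules. Both form convex combinations whose coefficients depend only on earlier rounds. The proof is in Appendix A.

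**Lemma 1 (Blending and Selecting).** *For real $n,\Lambda\ge1$ there are rules with the following guarantees on any sequence of at most $n$ rounds.*

1. *$\mathrm{Blend}(n,\Lambda)$ combines a default and an alternative. Its regret is at most $2e^{-\Lambda}\sqrt n$ to the default and at most $3\sqrt{\Lambda n}$ to the alternative.*
2. *$\mathrm{Select}(n)$ combines $c$ forecasts. Its regret to the $i$-th is at most $3\sqrt{in}$.*

The reluctance of forecast $i$ at depth $d$ is governed by
$$\lambda_i(d):=\max\{i,\operatorname{Log}^{(c+1-i)}d\},\qquad 1\le i\le c+1 .$$
These functions are non-decreasing in $d$ and satisfy
$$\lambda_1(d)=\operatorname{Log}^{(c)}d,\qquad e^{\lambda_i(d)}\ge\lambda_{i+1}(d),\qquad \lambda_{c+1}(d)\ge d.\tag{2}$$

**Scales.** Segments restart their rules as their number of visits grows. With equal restart thresholds, the segments of a path could restart one after another, each at a different time, which would be too expensive. We therefore perturb the thresholds and let a restart propagate upwards.

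Let $n_t(S)$ be the number of rounds $t'\le t$ with $x_{t'}\in S$. Let $2^{\nu(S)}$ be the largest power of two dividing $d(S)$, and put $\varphi(S):=1-2^{-\nu(S)/2}\in[0,1)$. The *scale* of a segment $S\ni x_t$ is
$$\sigma_t(S):=\max\big\{\lfloor 2\log_2n_t(U)+\varphi(U)\rfloor:\ U\in\mathcal H,\ U\subseteq S,\ n_t(U)\ge1\big\}.\tag{3}$$
It is the maximum of the previous scale of $S$, the scale of the visited child and the term for $U=S$. Scales do not decrease over time or towards the root. With $N_a:=2^{(a-1)/2}$,
$$\sigma_t(S)=a\quad\Longrightarrow\quad N_a<n_t(S)<2N_a.\tag{4}$$

> **Algorithm 1.** Each pair $(S,a)$ owns one instance of $\mathrm{Select}(2N_a)$ and, for each $1\le i\le c$, one instance of $\mathrm{Blend}(2N_a,4\lambda_i(d(S)))$. Let $s_t^S$ denote the output of the Select instance of $(S,\sigma_t(S))$ on $y_t^{S,1},\dots,y_t^{S,c}$.
>
> For $t=1,2,\dots$ do:
>
> 1. Visit the segments $S\ni x_t$ from the deepest to the root, and update $\sigma_t(S)$. If $S$ is indivisible, set $y_t^{S,i}=g_t^S$ for all $i$. Otherwise let $S'$ be the visited child. Let $y_t^{S,i}$ be the output of the $i$-th Blend instance of $(S,\sigma_t(S))$, with alternative $g_t^S$ and the following default.
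>    - *Case 1a: $\sigma_t(S')=\sigma_t(S)$.* The default is $y_t^{S',i}$.
>    - *Case 1b: $\sigma_t(S')<\sigma_t(S)$.* The default is $s_t^{S'}$. We say that $S'$ *hands over*.
> 2. Output $s_t^{\mathcal X}$. We say that the root hands over in every round.
> 3. Observe $\ell_t$ and update the instances that were used.

This is a local learner of width $c$, in which the root reports $s_t^{\mathcal X}$ in place of its first forecast.

### 3.2 Analysis

**Overview.** Fix the data and an induced partition $\mathcal P$ with $k$ segments, and let $\mathcal T=\mathcal T(\mathcal P)$. We group the segments of each scale into paths and show that few of them hand over. We then follow one well-chosen forecast along each path.

**Epochs and Runs.** For $S\in\mathcal T$, the *epoch* $(S,a)$ is the set of rounds with $x_t\in S$ and $\sigma_t(S)=a$. We consider only non-empty epochs. By (4) each has at most $2N_a$ rounds, so Lemma 1 applies to its instances. A *handover epoch* is one in which $S$ hands over at least once. Epochs $(S,a)$ and $(S',a)$ are *linked* if $S'$ is a child of $S$ and they share a round.

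An epoch is linked to at most one child epoch. Otherwise, at the later of two shared rounds, two children would each have more than $N_a$ visits, contradicting $n_t(S)<2N_a$. So the links split the epochs of scale $a$ into disjoint downward paths, which we call *runs*. The top epoch of a run is a handover epoch.

**Lemma 2 (Few Handovers).** *Let $m:=T/N_a\le k$. There are $O(m^{2/3}k^{1/3})$ handover epochs of scale $a$.*

*Proof.* All epochs of scale $a$ belong to segments of the subtree $\mathcal T_a:=\{S\in\mathcal T:n_T(S)>N_a\}$. Its leaves are disjoint, so there are at most $m$ of them. Cut $\mathcal T_a$ below every segment with two or more children in $\mathcal T_a$. This leaves at most $2m$ paths, which we call *chains*. Their tops account for at most $2m$ handover epochs.

Let $(S,a)$ be any other handover epoch, with a handover in round $t$. Let $U$ be the parent of $S$. Since $S$ is the only child of $U$ in $\mathcal T_a$, it suffices to count these parents. We have $\sigma_t(U)>a=\sigma_t(S)$, and the other children of $U$ have at most $N_a$ visits. Hence the maximum in (3) is attained by $U$ itself, and
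$$n_t(U)\ge2^{(a+1-\varphi(U))/2}.$$

Fix $\nu$ and consider the parents with $\nu(U)=\nu$. Their depths differ by multiples of $2^{\nu+1}$. With at most one exception per chain, the chain of $U$ therefore contains a segment $V$ exactly $2^\nu$ levels below $U$. Then $V\subseteq S$ and $\nu(V)\ge\nu+1$, so
$$
\begin{aligned}
n_t(U)-n_t(V)&\overset{(a)}{>}2^{(a+1-\varphi(U))/2}-2^{(a+1-\varphi(V))/2}\\
&\overset{(b)}{\ge}\tfrac{\log2}{2}\,2^{a/2}\,(1-2^{-1/2})\,2^{-\nu/2}\ \ge\ \tfrac18N_a2^{-\nu/2},
\end{aligned}
$$
where (a) uses $\sigma_t(S)=a$ and (b) is the mean value theorem. The sets $U\setminus V$ are pairwise disjoint for fixed $\nu$, and there are $T$ rounds. So at most $8\cdot2^{\nu/2}m+2m$ parents have $\nu(U)=\nu$.

Choose an integer $b\ge0$ with $(k/m)^{2/3}\le2^b<2(k/m)^{2/3}$. Summing over $\nu<b$ gives $O(2^{b/2}m)$ parents. All remaining parents have depth divisible by $2^b$, and the chains contain at most $2k\,2^{-b}+2m$ such segments. Both counts are $O(m^{2/3}k^{1/3})$. ∎

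**Lemma 3 (Cost of a Run).** *The regret $R_T(\mathcal P)$ is a sum of one cost per run. A run of scale $a$ with $j$ epochs, $h$ of them handover epochs, costs at most*
$$O\big(\sqrt{N_a}\;h^{7/8}j^{1/8}\big),$$
*plus $O\big(\sqrt{N_a\operatorname{Log}^{(c)}k}\big)$ if its bottom segment is in $\mathcal P$.*

*Proof.* Consider such a run, with top depth $d_0$, and note that $1\le h\le j$. Give it the least index $i<c$ with $\lambda_{i+1}(d_0)^4\ge j/h$, or $i=c$ if there is none. By minimality,
$$i=1\qquad\text{or}\qquad i\le\lambda_i(d_0)<(j/h)^{1/4}.\tag{5}$$

In round $t$, walk from the output down to the segment of $\mathcal P$ that contains $x_t$. At each segment $S$, follow the forecast $y_t^{S,i}$, where $i$ is the index of the run of $(S,\sigma_t(S))$. Its default is either $s_t^{S'}$ or the forecast that we follow at the child $S'$, because linked epochs have the same index. The regret of the round therefore telescopes. Summing over rounds, each run contributes three kinds of local regret. Put $n=2N_a$.

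*Selecting.* Each handover epoch contributes the regret of Select to forecast $i$. By Lemma 1 and (5) the total is at most
$$3h\sqrt{in}\le3h^{7/8}j^{1/8}\sqrt n.$$

*Forwarding.* Each segment outside $\mathcal P$ contributes the regret of its $i$-th Blend instance to the default. By Lemma 1 and (2) the total is at most $2\sqrt n\sum_d\lambda_{i+1}(d)^{-4}$, where $d$ ranges over the depths in the run. If $i<c$, this sum is at most $j\cdot h/j=h$. If $i=c$, it is at most $\sum_d d^{-4}\le2$. So the total is at most $4h\sqrt n\le4h^{7/8}j^{1/8}\sqrt n$.

*Stopping.* A segment of $\mathcal P$ can only be at the bottom of the run, at some depth $d_1\le\min\{k,d_0+j\}$. It contributes the regret of Blend to the alternative, which is at most $6\sqrt{\lambda_i(d_1)n}$, or zero if it is indivisible. If $i=1$, then $\lambda_i(d_1)\le\operatorname{Log}^{(c)}k$. Otherwise (1) and (5) give
$$\lambda_i(d_1)\le\lambda_i(d_0)+\operatorname{Log}j\le3j^{1/4}.$$

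Adding the three contributions proves the lemma. ∎

**Total Regret.** It remains to sum over the scales.

**Theorem 1 (Upper Bound).** *For every $c$, $\mathcal H$ and $T$, all data and every induced partition $\mathcal P$ with $k$ segments, Algorithm 1 satisfies*
$$R_T(\mathcal P)\le O\Big(\sqrt{kT\operatorname{Log}^{(c)}k}\Big).$$

*Proof.* Let $L=\operatorname{Log}^{(c)}k$. Fix a scale $a$ and let $m=T/N_a$. The runs of this scale have total length at most $2k$. At most $\min\{k,m\}$ of them end in $\mathcal P$, since the segments of $\mathcal P$ are disjoint.

*Case 1: $m\ge k$.* By Lemma 3 and $h\le j$, the scale costs at most
$$O\big(k\sqrt{N_aL}\big)=O\big(\sqrt{kTL}\,(k/m)^{1/2}\big).$$

*Case 2: $m<k$.* Summing over the runs of this scale,
$$\sum h^{7/8}j^{1/8}\overset{(a)}{\le}\Big(\sum h\Big)^{7/8}\Big(\sum j\Big)^{1/8}\overset{(b)}{=}O\big(m^{7/12}k^{5/12}\big),$$
by (a) Hölder's inequality and (b) Lemma 2. So the scale costs at most
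$$O\Big(\sqrt{T/m}\,\big(m^{7/12}k^{5/12}+m\sqrt L\big)\Big)=O\big(\sqrt{kTL}\,(m/k)^{1/12}\big).$$

As $a$ varies, $m$ runs through a geometric sequence. The costs in either case therefore sum to $O(\sqrt{kTL})$. ∎

Several forecasts were needed only because a segment cannot see how far its run extends upwards.

**Corollary 1 (One Downward Message).** *Suppose that, in the first round $t$ of each epoch $(S,a)$, segment $S$ is told the number $q$ of segments $U\supseteq S$ with $\sigma_t(U)=a$. Then one forecast per segment suffices for $R_T(\mathcal P)\le O(\sqrt{|\mathcal P|T})$.*

*Proof.* Scales depend only on the features, so $q$ can be computed before forecasting. Run Algorithm 1 with $c=1$, using $\mathrm{Blend}(2N_a,2\operatorname{Log}q)$ in epoch $(S,a)$.

The $q$ segments counted are consecutive in one run, and the largest of them hands over in round $t$. Hence, in the notation of Lemma 3, $q\le j$ and each value of $q$ occurs at most $h$ times in the run. Forwarding now costs at most $2\sqrt n\,h\sum_q q^{-2}\le4h\sqrt n$. Stopping costs at most $3\sqrt{2n\operatorname{Log}j}\le6j^{1/8}\sqrt n$. Selecting costs nothing. The proof of Theorem 1 thus applies with $L=1$. ∎

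## 4 Limits of Local Learning

**Overview.** We first show that a learner with small regret must also have small regret inside most segments, since local failures can be replayed side by side. We then show that a long path with small regret must contain a stretch that one of the forecasts nearly ignores. That forecast keeps ignoring the stretch when we change the data on it slightly. Repeating the argument inside the stretch uses up a second forecast, and so on. Each repetition costs one logarithm.

Throughout this section $\mathcal H$ consists of the dyadic subintervals of $[0,1)$ down to some depth. We take $\mathcal Y=[0,1]$, base forecasts in $\{0,1\}$ and $\ell_t(y)=y$, the absolute loss for outcome $0$. All features will be distinct, so the base forecasts are values of fixed forecasters.

### 4.1 From Global to Local Regret

Fix a local learner of width $c$, a power of two $M$ and an integer $n$. Split the first $Mn$ rounds into $M$ *slots* of $n$ consecutive rounds.

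A *trial* for a segment $S$ and a slot specifies the data inside $S$ during that slot, assuming that $S$ was not visited before. Its features are fixed points of one indivisible sub-segment of $S$. The base forecasts of $S$ and its sub-segments are random. By locality, a trial determines the law of the forecasts of $S$. Let
$$\mu_t:=\min_{i\le c}\mathbb E\big[y_t^{S,i}\mid\text{earlier rounds of the trial}\big].$$

**Definition 3.** A pair of a segment $S$ and a slot is *$(J,\tau)$-bad* if it has a trial with
$$\mathbb E\sum_t(\mu_t-g_t^A)>\tau\sqrt n$$
for some segment $A\subseteq S$ that contains the features and has $d(A)<d(S)+J$. Let $\beta(d,J,\tau)$ be the fraction of bad pairs among those with $d(S)=d$.

**Lemma 4 (Amplification).** *Let $Mn\le T\le2Mn$. Suppose that $R_T(\mathcal P)\le\rho\sqrt{|\mathcal P|T}$ on all data whenever $|\mathcal P|\le2MJ$. Then every depth $d$ of $\mathcal H$ with $1\le d-\log_2M\le M$ satisfies*
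$$\beta(d,J,\tau)\le2\rho\sqrt J/\tau.$$

*Proof.* Write $\beta=\beta(d,J,\tau)$. Draw a uniform segment $U$ of depth $d-\log_2M$. Match its $M$ descendants of depth $d$ to the slots uniformly at random. The expected number of bad pairs is $\beta M$, so we can fix a choice with at least that many.

In the slot of a bad pair, play its trial and give the proper ancestors of its segment base forecast $1$. In any other slot, place the features in the matched segment and set all base forecasts to $1$. Also set all base forecasts to $1$ after round $Mn$.

Let $\mathcal P$ be the smallest induced partition that refines the $M$ descendants and contains the segment $A$ of each trial. It has fewer than $M$ segments outside $U$ and at most $J$ in each descendant. Hence $|\mathcal P|\le2MJ$.

During a trial for $S$, the output is a convex combination of $1$ and the forecasts of $S$, with coefficients fixed by the past. Its conditional mean is therefore at least $\mu_t$. All other rounds contribute no regret. Thus
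$$\beta M\tau\sqrt n\le\mathbb E\,R_T(\mathcal P)\le\rho\sqrt{2MJ\cdot2Mn},$$
which is the claim. ∎

### 4.2 Using Up the Forecasts

Given positive integers $B_1,\dots,B_c$ and positive reals $\tau_0,\dots,\tau_c$, define
$$J_0=1,\quad J_i=1+B_iJ_{i-1},\qquad\Delta_0=8\tau_0,\quad\Delta_i=B_i,\qquad D_i=1+\Delta_0+\dots+\Delta_{i-1}.$$

**Lemma 5 (Nested Windows).** *Suppose that $n\ge16D_{c+1}^2$ and*
$$\log\frac{B_i}{2^{i+5}\tau_i}\ \ge\ 2^{i+4}J_{i-1}D_i^2\qquad\text{for }1\le i\le c.\tag{6}$$
*Then any $J_c$ consecutive depths of $\mathcal H$ include a depth $d$ with $\beta(d,J_i,\tau_i)>2^{-i-2}$ for some $0\le i\le c$.*

*Proof.* Assume the contrary.

*Step 1: Windows.* Draw a uniform slot and a uniform root-to-leaf path, and fix features in its leaf. Number the segments of the path at the given depths as *positions* $1,\dots,J_c$, starting from the deepest. Segments below position $1$ copy its base forecast and are counted as part of it.

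Let $W_c$ be the set of all positions. A window $W_i$ consists of $J_i$ consecutive positions, and we call the lowest one $a_i$. For $i\ge1$, split the positions of $W_i$ above $a_i$ into $B_i$ blocks of length $J_{i-1}$, and let $W_{i-1}$ be a uniformly chosen block. The $c+1$ sets
$$Z_0:=\{a_0\},\qquad Z_i:=\{a_i,\dots,a_{i-1}-1\}\quad(1\le i\le c)$$
are disjoint.

Unfolding Definition 1 writes each forecast at position $p$ as a weighted average of the base forecasts at positions $\le p$. These weights have two properties.

- **(A)** In each round they are determined by the earlier data at positions $\le p$.
- **(B)** If $p\le p'$, then the weights of a forecast at $p'$, restricted to positions $\le p$, are a combination of the weight vectors at $p$. The coefficients are non-negative and sum to the total restricted weight.

Let $F_i$ be the event that no forecast at $a_0$ has weight above $\frac12$ on $Z_i$. A forecast has weight above $\frac12$ on at most one $Z_i$, and there are only $c$ forecasts. So in every round one of $F_0,\dots,F_c$ occurs. We construct a law under which their probabilities sum to less than one. From now on, probabilities and expectations also average over a uniform round $t$ of the slot.

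*Step 2: The laws.* Given the past, the base forecasts will be independent Bernoulli variables with means $\frac12+\theta_t(p)/\sqrt n$. The drift $\theta_t(p)$ will depend only on earlier data at positions below $p$. The *value* of a forecast is the weighted average of the drifts. Let $v_t(p)$ be the least value of a forecast at $p$.

For $i=c,\dots,0$ we define a law $Q_i$ for the positions up to the top of $W_i$. Below $a_i$ it uses the drift rules of $Q_{i+1}$. It comes with a reference level $b_t^i\le v_t(a_i-1)$. For $i=c$ there are no positions below $a_i$, and we take $b_t^c=0$. Put
$$\theta_t(a_i):=b_t^i-\Delta_i,\qquad u_t(p):=\min\{\Delta_i,\ v_t(p)-\theta_t(a_i)\}.$$
Let $p_0=a_i$. If $i\ge1$, let $p_l$ be the top position of block $l$. For $l=1,\dots,B_i$ in turn, give every position of block $l$ the drift
$$\theta_t(a_i)+u_t(p_{l-1})+1 .$$
If $W_{i-1}$ is block $l$, set $b_t^{i-1}:=\theta_t(a_i)+u_t(p_{l-1})$. This is at most $v_t(a_{i-1}-1)$, as required.

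By induction over the blocks, $u_t\ge0$ and all drifts of $Q_i$ in $W_i$ lie in $[b_t^i-\Delta_i,\,b_t^i+1]$. Moreover $b_t^{i-1}\in[b_t^i-\Delta_i,\,b_t^i]$. Hence all drifts have absolute value at most $D_{c+1}$, and all means lie in $[\frac14,\frac34]$.

*Step 3: $F_i$ is unlikely under $Q_i$.* Consider a forecast at $p_l$ with weight $z$ below $a_i$ and weight $w$ on block $l$. By (B), its value exceeds $\theta_t(a_i)$ by at least
$$z\Delta_i,\qquad\text{and, if }l\ge1,\text{ also by at least}\qquad u_t(p_{l-1})+w.\tag{7}$$
In particular, $u_t(p_l)$ is non-decreasing in $l$.

The law $Q_i$ is a trial for the top segment of $W_i$. Call level $i$ *good* if this segment and the slot are not $(J_i,\tau_i)$-bad. For a good level, Definition 3 with $A$ at position $a_i$ gives
$$\mathbb E_{Q_i}\,u_t(\text{top of }W_i)\le\tau_i.\tag{8}$$

For $i=0$, the event $F_0$ implies $u_t(a_0)\ge\Delta_0/2$ by (7). So $Q_0(F_0)\le\frac14$ if level $0$ is good.

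Now let $i\ge1$ and let $W_{i-1}$ be block $l$. Suppose that $u_t(p_l)<\Delta_i/4$ and $u_t(p_l)-u_t(p_{l-1})<\frac14$. By (7), the forecast of least value at $p_l$ has $z<\frac14$ and $w<\frac14$. It thus has weight above $\frac12$ on $Z_i$. By (B), so does some forecast at $a_0$. Markov's inequality yields
$$Q_i(F_i)\le\varepsilon_{i,l}:=\frac4{B_i}\,\mathbb E_{Q_i}u_t(p_l)+4\,\mathbb E_{Q_i}\big[u_t(p_l)-u_t(p_{l-1})\big].$$

Neither $Q_i$ nor the goodness of level $i$ depends on the choice of $l$. If the level is good, then (8) and telescoping show that the average of $\varepsilon_{i,l}$ over $l$ is at most $8\tau_i/B_i$. In that case at most a fraction $2^{-i-2}$ of the blocks have $\varepsilon_{i,l}>2^{i+5}\tau_i/B_i$.

The depth of the top of $W_i$ is independent of the path and the slot. By our assumption, level $i$ thus fails to be good with probability at most $2^{-i-2}$. All these failure probabilities sum to less than $\frac12+\frac14$. We can therefore fix the slot, the path and the windows so that
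$$Q_0(F_0)\le\tfrac14\qquad\text{and}\qquad Q_i(F_i)\le2^{i+5}\tau_i/B_i\quad(1\le i\le c).\tag{9}$$

*Step 4: Change of measure.* By (A), the events $F_i$ depend only on $t$ and the data at positions $\le a_0$. Restrict all laws to these variables.

For $i\ge1$, the drift rules of $Q_0$ and $Q_i$ differ only inside $W_{i-1}$. There $Q_i$ uses $b_t^{i-1}+1$, and $Q_0$ uses drifts within $D_i$ of that number. Bernoulli laws with means $p,q\in[\frac14,\frac34]$ have divergence at most $(p-q)^2/(q(1-q))\le6(p-q)^2$. The chain rule over the $n$ rounds gives
$$\mathrm{KL}(Q_0\|Q_i)\le6J_{i-1}D_i^2.$$
Therefore
$$Q_0(F_i)\overset{(a)}{\le}\frac{\mathrm{KL}(Q_0\|Q_i)+\log2}{\log(1/Q_i(F_i))}\overset{(b)}{\le}2^{-i-1},$$
where (a) follows from the data processing inequality for the indicator of $F_i$, and (b) uses (6) and (9). We obtain $\sum_{i=0}^cQ_0(F_i)<\frac34$, contradicting Step 1. ∎

### 4.3 Analysis

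We now choose the window sizes.

**Theorem 2 (Lower Bound).** *There is an absolute constant $\kappa>0$ with the following property. Let $c\ge1$ and $K\ge2$, let $\mathcal H$ have depth at least $K$, and let $T$ be large enough in terms of $c$ and $K$. For every local learner of width $c$ there are data and an induced partition $\mathcal P$ with $|\mathcal P|\le K$ such that*
$$R_T(\mathcal P)\ge\kappa\sqrt{|\mathcal P|\,T\operatorname{Log}^{(c)}K}.$$

*Proof.* Define $\rho>0$ by $\operatorname{Log}^{(c)}K=2\cdot10^6\rho^2$.

*Case 1: $\rho<1$.* Let the root use one sequence of fair coin flips as base forecasts, and let all other segments share a second, independent sequence. The learner has expected loss $T/2$. The better of the two smallest partitions has expected loss $T/2-\Theta(\sqrt T)$. This suffices for small $\kappa$.

*Case 2: $\rho\ge1$.* Suppose that $R_T(\mathcal P)\le\rho\sqrt{|\mathcal P|T}$ on all data whenever $|\mathcal P|\le K$. Choose
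$$B_1=\lceil e^{3\cdot10^5\rho^2}\rceil,\qquad B_i=\lceil e^{J_{i-1}^5}\rceil\quad(i\ge2),\qquad\tau_i=2^{i+3}\rho\sqrt{J_i}.$$

We verify (6). Since $J_i\le2B_iJ_{i-1}$, its left side is at least
$$\tfrac12\log B_i-\log\big(2^{2i+9}\rho\sqrt{J_{i-1}}\big).$$
For $i=1$ this is at least $150000\rho^2-\log(2^{11}\rho)$. The right side of (6) is at most $32(65\rho)^2=135200\rho^2$, which is smaller. For $i\ge2$ write $J=J_{i-1}$. Then $J\ge\max\{2^{2i+9},65\rho\}$ and $J\ge B_1+\dots+B_{i-1}$, so $D_i\le2J$. The left side is at least $J^5/2-3\log J\ge J^4$, and the right side is at most $2^{i+6}J^3\le J^4$.

Next we bound the size of the construction. For $i\ge2$ we have
$$\log(J_i^6)\le6\big(J_{i-1}^5+\log(4J_{i-1})\big)\le J_{i-1}^6.$$
It follows that
$$\operatorname{Log}^{(c)}(J_c^6)\le\log(J_1^6)\le6(3\cdot10^5\rho^2+1)<\operatorname{Log}^{(c)}K,$$
and so $K>J_c^6$.

Let $M$ be the power of two with $J_c\le M<2J_c$, and let $n=\lfloor T/M\rfloor$. Then $2MJ_c\le K$, and $\mathcal H$ contains the depths $\log_2M+1,\dots,\log_2M+J_c$. At each of these depths, Lemma 4 gives $\beta(d,J_i,\tau_i)\le2^{-i-2}$ for all $i$. Once $n\ge16D_{c+1}^2$, this contradicts Lemma 5. ∎

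Theorems 1 and 2 together answer our question.

**Corollary 2 (Price of Locality).** *For all $c\ge1$ and $K\ge2$,*
$$\rho(c,K)=\Theta\Big(\sqrt{\operatorname{Log}^{(c)}K}\Big).$$
*In particular, the price stays bounded as $K\to\infty$ if and only if $c\ge\log^*K-O(1)$.*

**Uniform Learners.** Algorithm 1 uses the depth of a segment, whereas the linear HPF of [10] runs the same learner at every divisible segment. Call a local learner *uniform* if it is defined on all hierarchies, does not depend on $T$, and lets each segment act exactly as the root would act on the hierarchy and the rounds inside that segment.

Anytime exponential weights [1] at every segment is uniform, and summing its local regrets as in [10] gives $O(k\sqrt T)$. This linear dependence on $k$ cannot be improved without a worse dependence on $T$.

**Corollary 3 (Uniform Learners).** *Let $f\ge1$ be non-decreasing. Suppose that a uniform learner of some width $c$ satisfies $R_T(\mathcal P)\le f(|\mathcal P|)\sqrt T$ for all dyadic hierarchies, all $T$, all data and all induced $\mathcal P$. Then $\liminf_{k\to\infty}f(k)/k>0$.*

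*Proof.* A trial for $S$ is a run of the same learner, for $n$ rounds, on the hierarchy below $S$. The segment $A$ of Definition 3 belongs to an induced partition of $S$ with at most $J$ segments. Hence no pair is $(J,f(J))$-bad.

If the limit inferior were zero, then $\inf_Bf(1+BJ)/B=0$ for every $J$. We could then choose $B_1,\dots,B_c$ in turn so that (6) holds with $\tau_i=f(J_i)$. For large $n$ and a hierarchy of depth $J_c$, this contradicts Lemma 5. ∎

## 5 Conclusion

For bounded convex losses, local learning cannot adapt for free to the size of the competing partition. The cost depends on what a segment knows.

| Resources of a segment | Best order of the structure regret |
|---|---|
| Same learner everywhere, any fixed width | $k\sqrt T$, among bounds $f(k)\sqrt T$ |
| Knows its depth, width $c$ | $\sqrt{kT\operatorname{Log}^{(c)}k}$, in the sense of Corollary 2 |
| Also receives one integer per epoch from above, width one | $\sqrt{kT}$ |

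The lower bounds are asymptotic, and we have not tried to reduce their large constants. They concern deterministic learners that fix their blending coefficients before seeing the current base forecasts, as Switching does in [10]. They also use base forecasters that differ between segments. If all base learners compete with one common class, neighbouring segments can stand in for each other. The upper bounds still hold in that case, but we do not know whether the regret against CPFs over that class must pay the same price. Randomized learners facing an oblivious adversary are a second open case.

## A Blending and Selecting

We prove Lemma 1. By convexity, the loss of a convex combination is at most the same combination of the losses.

**Blend.** This is the rule $(\mathcal A,\mathcal B)$-Prod of [12]. Let $\delta_t\in[-1,1]$ be the loss of the default minus the loss of the alternative. Put
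$$\eta=\min\{\tfrac12,\sqrt{\Lambda/n}\},\qquad w_1=e^{-\Lambda},\qquad w_{t+1}=w_t(1+\eta\delta_t).$$
The alternative receives coefficient $p_t=w_t/(1+w_t)$. Then $(1+w_{t+1})/(1+w_t)=1+\eta p_t\delta_t$. With $w$ the final weight,
$$\eta\sum_tp_t\delta_t\overset{(a)}{\ge}\log(1+w)-e^{-\Lambda}\overset{(b)}{\ge}\max\Big\{0,\ \eta\sum_t\delta_t-\eta^2n-\Lambda\Big\}-e^{-\Lambda},$$
where (a) uses $\log(1+x)\le x$ and (b) uses $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$.

The regret to the default is at most $-\sum_tp_t\delta_t\le e^{-\Lambda}/\eta\le2e^{-\Lambda}\sqrt n$. The regret to the alternative is at most $\sum_t(1-p_t)\delta_t\le\eta n+(\Lambda+1)/\eta$. If $\eta=\sqrt{\Lambda/n}$, this is at most $3\sqrt{\Lambda n}$. Otherwise $n<4\Lambda$, and the trivial bound $n\le2\sqrt{\Lambda n}$ suffices.

**Select.** Use exponential weights [1] with rate $\eta=1/\sqrt n$ and initial weights $1/(i(i+1))$, which sum to at most one. Let $L$ be the total loss of the rule and $L_i$ that of forecast $i$. By Hoeffding's lemma, the logarithm of the final total weight is at most $-\eta L+\eta^2n/8$. It is also at least $-\eta L_i-\log(i(i+1))$. Hence
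$$L-L_i\le\Big(\log(i(i+1))+\tfrac18\Big)\sqrt n\le3\sqrt{in}.\qquad∎$$
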